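# MINIMUM PRINCIPLES AND THE COST OF POSITIVE ILL-POSED PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equations $Ax=h$ with inexact data are considered in which $A$ is bounded, symmetric, and nonnegative, and the solution lies in a known closed, bounded, convex set $K$. No commutativity or source condition is assumed. The number of products with $A$ needed for an error $\rho$ in norm is found to be $\int_\rho^\infty ds/\Delta(s)$, where $\Delta$ is a distance in the energy norm. The formula holds, up to absolute constant factors in the count and in $\rho$, for the worst case among all problems, of any dimension, that satisfy the norm bound and the stability estimates of $(A,K)$ within a fixed factor. One algorithm attains it without knowing $\Delta$, and no algorithm, even a randomized one, does better. Comparisons are made with the principles of K. Miller and J. Franklin, and an application is made to the backward heat equation.

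**1. Introduction.** We are concerned with the cost of solving

$$Ax=h, \tag{1.1}$$

where $A$ is a symmetric operator on a real Hilbert space, scaled so that $0\le A\le I$. (For a complex space, use the real part of the inner product.) The unknown solution $x^0$ is assumed to satisfy

$$\|Ax^0-h\|\le\varepsilon,\qquad x^0\in K. \tag{1.2}$$

Here $\varepsilon>0$ is known, and $K$ is a known closed convex set with diameter $d$, $0<d<\infty$. The set may express a bound $\|Bx^0\|\le\beta$, a bound on the total variation, or conditions on sign or support.

The attainable accuracy is measured by

$$\mathcal M=\sup\{\|x\|: x\in K-K,\ \|Ax\|\le\varepsilon\}. \tag{1.3}$$

No method has a worst-case error below $\mathcal M/2$. An error of order $\mathcal M$ is obtained, as in the work of Miller [12], by least squares:

$$\|Ax-h\|^2=\text{minimum},\qquad x\in K. \tag{1.4}$$

Franklin [6] proposed to exploit the positivity of $A$ by replacing the squared residual with the energy. In the present setting his principle reads

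$$(Ax,x)-2(h,x)=\text{minimum},\qquad x\in K; \tag{1.5}$$

he imposed the bound $\|Bx\|\le\beta$ through a penalty $\lambda(Bx,x)$. For commuting $A$ and $B$ he proved that the accuracy is essentially Miller's, while the condition number falls to about its square root. He also showed that his comparison can fail without commutativity. Related methods have been studied by Schock [18] and, for convex penalties, by Grasmair and Hildrum [7]. The question behind this work is how much computation positivity really saves when the prescribed bound has nothing to do with $A$.

We count products of $A$ with vectors. When $K$ is a source set, defined by a power of $A$, the optimal count was found by Nemirovsky [14]; see also Hanke [8]. For general convex sets there are restarted gradient methods, which turn a stability estimate into a rate of convergence [1], [4], [15], [17]. Applied to (1.4) they guarantee an error of order $\mathcal M$ after about $\mathcal M/\varepsilon$ products. Applied to (1.5) they can be much faster, but the point they approach can have an error far larger than $\mathcal M$. Lower bounds in terms of the condition number are classical [16] and have been extended to randomized algorithms by Dereziński, Epperly, and Meyer [5] and by Shamir [19]. We know of no result that determines the count for a general pair $(A,K)$.

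Let $\|x\|_A=(Ax,x)^{1/2}$, and define

$$\Delta(s)=\inf\{\|x-y\|_A:\ x\in K-K,\ \|x\|=s,\ \|Ay\|\le\varepsilon\}. \tag{1.6}$$

This is the energy distance between the possible errors of size $s$ and the vectors that the data cannot detect. It is $+\infty$ for $s>d$. Set

$$W(s)=\int_s^\infty\frac{dr}{\Delta(r)}\in[0,\infty]. \tag{1.7}$$

Consider all problems that satisfy, within a fixed factor, the norm bound and every stability estimate of $(A,K)$; the precise definition is (4.2). Let $\operatorname{cost}(\rho)$ be the least number of products that guarantees the error $\rho$ for all of them. Our main result, Theorem 3, is that for every $A$, $K$, $\varepsilon$ as above and every $\rho>0$,

$$\tfrac15\,W(100\rho)\le\operatorname{cost}(\rho)\le C\,W(\rho/6000). \tag{1.8}$$

Here and below $C$ denotes an absolute constant, not always the same. We have made no effort to reduce the constants. In effect, when the error is $s$, one more product lowers it by about $\Delta(s)$.

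The upper bound comes from a family of minimum principles

$$S_m(x)\equiv\big(p_m(A)(Ax-h),\,Ax-h\big)=\text{minimum},\qquad x\in K, \tag{1.9}$$

in which $p_m$ is a polynomial of degree $m-2$. They lead from (1.4), which is the case $m=2$, toward (1.5). The resulting algorithm needs no knowledge of $\Delta$, and it applies to each individual problem (Theorem 1). The lower bound (Theorem 2) concerns the whole class and uses matrices of large order. Arithmetic is exact throughout.

It follows from (1.8) that, apart from a logarithm, least-squares accuracy can be had at the square-root cost $\sqrt{\mathcal M/\varepsilon}$ just when the error bound for (1.5) is already of order $\mathcal M$. Otherwise the exponent of the cost can lie strictly between the two classical ones. For a backward heat problem in §6 the cost is $\varepsilon^{-0.427\ldots}$, against $\varepsilon^{-0.613\ldots}$ for least squares.

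**2. Error estimates.** Put $\eta(s)=\Delta(s)/s$ and $\Delta(0)=0$. The admissible pairs $x,y$ in (1.6) may be multiplied by any number in $(0,1)$, so $\eta$ and $\Delta$ are nondecreasing. Taking for $y$ a small positive multiple of $x$, we see that $\eta(s)<1$ for $s<d$. Therefore $W(s)\ge\log(d/s)$, and

$$\log2\sum_{j\ge1}\frac1{\eta(2^js)}\le W(s)\le\log8\sum_{j\ge0,\ 8^js<d}\frac1{\eta(8^js)}. \tag{2.1}$$

For $\delta>0$ define the increasing function

$$f_\delta(a)=\min(\sqrt a/\delta,\ a/\varepsilon)\qquad(a\ge0). \tag{2.2}$$

**LEMMA 1.** *Let $A$ be bounded and nonnegative. If $\|f_\delta(A)x\|\le1$, there is a $y$ with $\|Ay\|\le\varepsilon$ and $\|x-y\|_A\le\delta$. Conversely, if there is such a $y$, then $\|f_\delta(A)x\|\le2$, with strict inequality if $\|x-y\|_A<\delta$.*

*Proof.* For the first part, let $y$ be the spectral component of $x$ on the set where $f_\delta(a)=a/\varepsilon$. For the second, use $\|f_\delta(A)x\|\le\|x-y\|_A/\delta+\|Ay\|/\varepsilon$. □

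Let $m\ge2$ be a power of 2. For $a=\sin^2\vartheta$, $0\le\vartheta\le\pi/2$, define

$$q_m(a)=\Big(\frac{\sin m\vartheta}{m\sin\vartheta}\Big)^2=\cos^2\vartheta\,\cos^22\vartheta\cdots\cos^2\frac{m\vartheta}2,\qquad p_m(a)=\frac{1-q_m(a)}a. \tag{2.3}$$

Thus $q_m$ is Fejér's kernel. It is a polynomial in $a$ of degree $m-1$ with $q_m(0)=1$, and $p_2=1$. From now on the *error* of a point $x$ means $\|x-x^0\|$.

**LEMMA 2.** *For $0\le a\le1$,*

$$0\le a\,q_m(a)\le m^{-2},\qquad \tfrac1{10}\min(m^2,1/a)\le p_m(a)\le m^2. \tag{2.4}$$

*If $x\in K$ has error $r$ and $S_m(x)\le4m^2\varepsilon^2$, then*

$$\Delta(r/10)\le m\varepsilon,\qquad\text{and}\qquad\Delta(r/10)=0\ \text{ if } m=2. \tag{2.5}$$

*Proof.* The first assertion is clear. The product formula gives

$$\sin^2\frac{m\vartheta}2\le1-q_m(a)\le\sin^2\vartheta+\sin^22\vartheta+\cdots+\sin^2\frac{m\vartheta}2\le m^2a.$$

If $m^2a\ge2$, then $q_m\le\frac12$, and so $p_m\ge1/(2a)$. If $m^2a<2$, then $m\vartheta/2\le\pi/2$, and so $\sin(m\vartheta/2)\ge m\sqrt a/\pi$. This proves (2.4).

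Let $\varphi=x-x^0$. Since $S_m(x^0)\le m^2\varepsilon^2$, the triangle inequality gives $\|p_m(A)^{1/2}A\varphi\|\le3m\varepsilon$. By (2.4), $\|f_{m\varepsilon}(A)\varphi\|\le3\sqrt{10}<10$. Now apply Lemma 1 to $\varphi/10$, which lies in $K-K$. If $m=2$, we have $\|A\varphi\|\le6\varepsilon$, and we may use $\varphi/10$ for both vectors in (1.6). □

**3. The algorithm.** By *work* we mean the number of products with $A$ plus the number of projections onto $K$. A vector $\zeta$ is *normal* to $K$ at $x\in K$ if $(\zeta,z-x)\le0$ for all $z\in K$.

We use one result on accelerated gradients, [2, Thm. 4.4], whose proof holds in any Hilbert space. Let $Q$ be a convex quadratic with Hessian at most $L$ and with a minimizer $x^*$ on $K$. From any starting point $z$, $k$ steps of the accelerated projected gradient method give a point $x\in K$ with

$$Q(x)-Q(x^*)\le2L\|z-x^*\|^2/k^2. \tag{3.1}$$

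Each step takes one gradient and one projection.

The first lemma solves a penalized form of (1.5) to a fixed relative accuracy. Its method is the accumulative regularization of Lan, Ouyang, and Zhang [11].

**LEMMA 3.** *Given vectors $g,y$ and $0<\sigma\le1$, we can compute with work $C\sigma^{-1/2}$ a point $x\in K$ and a vector $v$ such that $v-(Ax-g)$ is normal to $K$ at $x$ and*

$$\|v+\sigma(x-y)\|\le\tfrac14\sigma\|x-y\|. \tag{3.2}$$

*Proof.* Let $\theta=1/150$ and $\sigma_j=4^j\sigma$, and let $J\ge0$ be the first index with $\sigma_J\ge1$. Starting with $z_{-1}=y$, define for $j=0,\dots,J$

$$Q_j(x)=\tfrac12(Ax,x)-(g,x)+\tfrac12\sum_{i=0}^j\sigma_i\|x-z_{i-1}\|^2.$$

Let $x_j^*$ minimize $Q_j$ on $K$. The Hessian of $Q_j$ lies between $\sigma_j$ and 7. So by (3.1), $C\sigma_j^{-1/2}$ steps from $z_{j-1}$ give a point $z_j$ with

$$\|z_j-x_j^*\|\le\theta\|z_{j-1}-x_j^*\|.$$

The total work is at most $C\sigma^{-1/2}$.

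For $j\ge1$, comparison of $Q_j$ with $Q_{j-1}$ shows that $\|z_{j-1}-x_j^*\|\le\|z_{j-1}-x_{j-1}^*\|$. Hence, with $R=\|y-x_0^*\|$,

$$\|z_j-x_j^*\|\le\theta^{j+1}R,\qquad\|z_j-z_{j-1}\|\le2\theta^jR.$$

Let $x$ be the projection of $z_J-\frac17\nabla Q_J(z_J)$ onto $K$. This step is nonexpansive and leaves $x_J^*$ fixed. So $\|x-z_J\|\le2\theta^{J+1}R$, and $\|x-z_{j-1}\|\le3\theta^jR$.

The vector $\zeta=7(z_J-x)-\nabla Q_J(z_J)$ is normal to $K$ at $x$, and

$$\|\zeta+\nabla Q_J(x)\|\le7\|z_J-x\|\le14\theta\sigma R,$$

because $\theta^J\le4^{-J}\le\sigma$. Set $v=Ax-g+\zeta$ and $w=v+\sigma(x-y)$. Then

$$\|w\|=\Big\|\zeta+\nabla Q_J(x)-\sum_{j=1}^J\sigma_j(x-z_{j-1})\Big\|\le\sigma R\Big(14\theta+3\sum_{j\ge1}(4\theta)^j\Big)\le\frac{\sigma R}5.$$

Since $w=\nabla Q_0(x)+\zeta$, strong convexity gives $\|x-x_0^*\|\le R/5$. Thus $\|x-y\|\ge4R/5$, and (3.2) follows. □

The next two lemmas describe the two kinds of stage in the algorithm. Neither procedure needs to know the error $r$ of its starting point.

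**LEMMA 4.** *Let $\gamma\ge8\varepsilon$. From a point of $K$ with error $r$ we can compute, with work $C(1+\sqrt{r/\gamma})$, a point of $K$ whose error $r'$ satisfies $\Delta(r')^2\le2\gamma r'$.*

*Proof.* Call the given point $y$. Apply Lemma 3 with $g=h$ and $\sigma=1,\frac14,\frac1{16},\dots$, and stop as soon as $\|v\|\le\gamma$.

For any trial, let $\varphi=x-x^0$ and $\ell=\|x-y\|$. Normality and (1.2) give

$$(v,\varphi)\ge(A\varphi,\varphi)-\varepsilon\|\varphi\|. \tag{3.3}$$

When we stop, $(A\varphi,\varphi)\le2\gamma\|\varphi\|$, which implies the assertion about $r'$.

By (3.2), $\|v\|\le\frac54\sigma\ell$. Using (3.2) and (3.3), we find

$$\tfrac34\sigma\ell^2\le(v,y-x)=(v,y-x^0)-(v,\varphi)\le\tfrac54\sigma\ell r+\varepsilon(\ell+r).$$

If $\ell>3r$, this gives $\sigma\ell\le4\varepsilon$. In every case, therefore, $\|v\|\le\max(4\sigma r,5\varepsilon)$. So we stop at the latest when $4\sigma r\le\gamma$, and the work of the trials forms a geometric series. □

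**LEMMA 5.** *From a point of $K$ with error $r$ we can compute, with work $C\big(m+r/(m\varepsilon)\big)$, a point $x\in K$ with $S_m(x)\le4m^2\varepsilon^2$.*

A direct use of (3.1) would give the bound $C(m+r/\varepsilon)$. We gain the factor $m$ because the convex function $F=\frac12S_m$ has the gradient

$$\nabla F(x)=(Ax-h)-q_m(A)(Ax-h). \tag{3.4}$$

The first term is cheap. The second is expensive, but by (2.4) its Lipschitz constant is at most $m^{-2}$, so it need seldom be evaluated. This use of two time scales is gradient sliding [10], in the form given by Kovalev et al. [9]. The outer iteration is that of Monteiro and Svaiter [13].

*Proof.* Let $\sigma=4/m^2$, $b_k=k/2$, and $t_k=k(k+1)/4$. Then $t_k-t_{k-1}=b_k$ and $b_k^2\le t_k$. Let $x_0=z_0$ be the given point. For $k\ge1$ set

$$y_k=(t_{k-1}x_{k-1}+b_kz_{k-1})/t_k.$$

Obtain $x_k,v_k$ from Lemma 3 with $y=y_k$ and $g=h+q_m(A)(Ay_k-h)$. Then set

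$$u_k=v_k-Aq_m(A)(x_k-y_k),\qquad z_k=z_{k-1}-b_ku_k/\sigma.$$

One such step, with the evaluation of $S_m(x_k)$, takes work $Cm$.

By (3.4), $u_k-\nabla F(x_k)$ is normal to $K$ at $x_k$. Hence $F(x_k)-F(z)\le(u_k,x_k-z)$ for all $z\in K$. By (3.2) and (2.4),

$$\|u_k+\sigma(x_k-y_k)\|\le\sigma\|x_k-y_k\|,$$

and squaring gives $(u_k,x_k-y_k)\le-\|u_k\|^2/(2\sigma)$. Therefore

$$\begin{aligned}t_kF(x_k)-t_{k-1}F(x_{k-1})-b_kF(x^0)&\le t_k(u_k,x_k-y_k)+b_k(u_k,z_{k-1}-x^0)\\&\le\frac\sigma2\big(\|z_{k-1}-x^0\|^2-\|z_k-x^0\|^2\big).\end{aligned}$$

Summation gives $t_k(F(x_k)-F(x^0))\le\sigma r^2/2$, so that

$$S_m(x_k)\le m^2\varepsilon^2+16r^2/(mk)^2.$$

The required inequality therefore holds for some $k\le1+3r/(m^2\varepsilon)$. □

Now let $n\ge2$ be a power of 2. The algorithm starts at any point of $K$ and makes two passes.

1. Let $\gamma_0$ be the first of the numbers $8\varepsilon,16\varepsilon,32\varepsilon,\dots$ that is at least $d$. Apply Lemma 4 successively with $\gamma=\gamma_0,\gamma_0/2,\dots,8\varepsilon$.
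2. Apply Lemma 5 successively with $m=n,n/2,\dots,2$.

Each stage starts from the result of the last completed stage. A pass is abandoned when its work reaches $C_0n$, where $C_0$ is a sufficiently large absolute constant. The answer $\hat x$ is the result of the last completed stage.

**THEOREM 1.** *Let $0\le A\le I$, and let (1.2) hold. The algorithm takes work at most $Cn$, and*

$$\|\hat x-x^0\|\le20s\quad\text{for every } s>0 \text{ with } 2W(s)\le n. \tag{3.5}$$

*Proof.* We may assume $20s<d$. Put $t=2s$ and $\eta_j=\eta(2^js)$. By §2,

$$\sum_{j\ge1}1/\eta_j\le n,\qquad0<\eta_1<1,\qquad\log(d/s)\le n. \tag{3.6}$$

*First pass.* The error $r$ at the start of the stage $\gamma$ satisfies $\Delta(r)^2\le4\gamma r$. This follows from Lemma 4, or, at the first stage, from $\Delta(r)\le r\le\gamma_0$. Consider the stages with

$$\gamma\ge\gamma_*\equiv t\eta_1^2/4.$$

They include the first stage. Their number is at most $1+\log_2(2d/\gamma_*)\le Cn$.

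Those that start with $r<t$ contribute at most $C/\eta_1$ to the sum of the terms $\sqrt{r/\gamma}$. Those that start with $2^js\le r<2^{j+1}s$, $j\ge1$, have $\gamma\ge2^js\eta_j^2/4$, and so they contribute at most $C/\eta_j$. By (3.6), all these stages are completed if $C_0$ is large enough.

Thus the last completed stage has $\gamma<2\gamma_*$ or $\gamma=8\varepsilon$. Let $r_0$ be the error of its result. If $r_0\ge t$, Lemma 4 gives $r_0\eta_1^2\le2\gamma$, which excludes $\gamma<2\gamma_*$. Hence

$$r_0\le\max(t,\ 16\varepsilon/\eta_1^2). \tag{3.7}$$

*Second pass.* Call a stage *decisive* if $m\varepsilon<\Delta(t)$ or $m=2$. By (2.5), the result of a decisive stage has error less than $10t=20s$. All stages after a decisive one are decisive.

Suppose $n\varepsilon<\Delta(t)/2$. Then every stage is decisive. Also $\varepsilon<t\eta_1/(2n)\le t\eta_1^2/2$, so $r_0\le8t$ by (3.7). Thus (3.5) holds whether or not any stage is completed.

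Suppose instead that $n\varepsilon\ge\Delta(t)/2$. Consider the stages with $m\varepsilon\ge\Delta(t)/2$. The last of them is decisive, so it is enough to show that their total work is at most $Cn$. The terms $m$ add up to at most $2n$. For the first stage, (3.7) gives

$$r_0/(n\varepsilon)\le\max(2/\eta_1,\,16n).$$

Each later stage starts with $\Delta(r/10)\le2m\varepsilon$. Those with $r<10t$ contribute at most $C/\eta_1$ to the sum of the terms $r/(m\varepsilon)$. Those with $2^js\le r/10<2^{j+1}s$, $j\ge1$, have $m\varepsilon\ge2^js\eta_j/2$, and so they contribute at most $C/\eta_j$. Now (3.6) completes the proof. □

**4. Ill-conditioned matrices.** One might hope that some other stability estimate would lead to a faster method. We will show that all of them together do not.

For each nondecreasing function $f\ge0$ on $[0,\infty)$, define

$$\mathcal M[f]=\sup\{\|x\|:x\in K-K,\ \|f(A)x\|\le1\}. \tag{4.1}$$

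These numbers include the diameter of $K$, Miller's modulus at every noise level, the moduli for the energy norm, and those for all positive powers and spectral cutoffs of $A$.

Let $\mathcal C$ be the class of all pairs $(A',K')$, in any Hilbert space, such that $A'$ is symmetric, $K'$ is nonempty, closed, and convex, and

$$0\le A'\le100\,I,\qquad\mathcal M'[f]\le100\,\mathcal M[f]\quad\text{for every } f. \tag{4.2}$$

Here $\mathcal M'$ is formed from $(A',K')$.

An *algorithm* for $\mathcal C$ is given $h$, $\varepsilon$, and complete descriptions of $K'$ and of the reference pair $(A,K)$. It learns about $A'$ by choosing vectors $z$ and receiving the products $A'z$. Its choices and its answer may be any measurable functions of what it has seen and of independent random variables.

**THEOREM 2.** *Let $s>0$, and suppose an algorithm makes at most $n$ products, where $n<W(s)/5$. Then there are $(A',K')\in\mathcal C$, a solution in $K'$, and data with error at most $\varepsilon$, for which the algorithm errs by more than $s/100$ with probability at least $0.99$. Here $A'$ is a positive-definite matrix, and $K'$ is an ellipsoid in a subspace.*

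We need two lemmas. The first allows a hard linear system $Z$ to be built into a positive matrix with little loss of stability.

**LEMMA 6.** *Let $Z$ be a square matrix with $\|Zx\|\ge\|x\|$ for all $x$. Let finitely many numbers $a_j>0$ and $\nu_j\ge0$ be given, with $\sum\nu_j\le1$. Let $G$ be the symmetric matrix of the quadratic form*

$$\sum_ja_j\|w_j+\sqrt{\nu_j}\,Zx\|^2$$

*in the variables $(x,w)$. Then for every nondecreasing $f\ge0$,*

$$\|f(G)(x,0)\|^2\ge\tfrac12\|x\|^2\sum_j\nu_jf(a_j)^2. \tag{4.3}$$

*Proof.* The singular value decomposition of $Z$ splits $G$ into an orthogonal sum of matrices of the same kind, in which $x$, $w_j$, and $Z\ge1$ are scalars. So consider that case, and put $c_j=\sqrt{\nu_j}Z$ and $e=(1,0)$.

On a finite set, $f^2$ is a nonnegative combination of indicator functions of intervals $[a,\infty)$. It is enough to treat one of these. Let $\Pi$ be the spectral projection of $G$ for the eigenvalues below $a$, and let $\kappa=\|\Pi e\|^2$.

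If $(x,w)$ is an eigenvector with eigenvalue $\lambda$, and if $0\le\lambda<a\le a_j$, then

$$w_j=-\frac{a_j}{a_j-\lambda}\,c_jx.$$

The fraction is at least 1. Expand $\Pi e$ in orthonormal eigenvectors. Its first coordinate is $\kappa$, and for $a_j\ge a$ its coordinate $w_j$ has absolute value at least $c_j\kappa$. Hence

$$\kappa\ge\kappa^2(1+\tau),\qquad\text{where }\tau=\sum_{a_j\ge a}\nu_j\le1.$$

Thus $1-\kappa\ge\tau/(1+\tau)\ge\tau/2$, as required. □

The second lemma says that, after a random rotation, each product advances only one step along a chain. The argument is a variant of those of Chewi et al. [3] and Shamir [19].

Let $E$ be the Euclidean space of $L\times N$ matrices. An $L\times L$ matrix $D$ acts on $E$ by left multiplication. Fix a unit vector $\xi\in\mathbb R^N$, and let $U$ be a uniformly distributed orthogonal transformation of $E$.

**LEMMA 7.** *An algorithm is told $U(e_1\xi^T)$. In each of $n$ rounds it chooses $b$ elements $z\in E$, and it is told $UDU^Tz$ for all tridiagonal $D$. It then returns $\hat z\in E$. For every $y\in\mathbb R^L$, with probability at least $1-3L(nb+1)/N$,*

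$$\|\hat z-U(y\xi^T)\|^2\ge\tfrac23\sum_{l>n+1}y(l)^2. \tag{4.4}$$

*Proof.* We reveal more than is required, namely a growing subspace $T\subset E$ and the values of $U$ on $T$. Given everything revealed, $U$ will remain uniformly distributed among the orthogonal maps with those values. By invariance, this property is preserved if we enlarge $T$ to a subspace determined by what is known. It is also preserved if, for a known $z$, we reveal $U^Tz$ and adjoin it to $T$.

In the second operation, the component of $U^Tz$ orthogonal to $T$ is either zero or uniformly distributed in direction. If it is not zero, give that direction an independent chi-distributed length, and add an independent standard Gaussian element of $T$. We obtain a standard Gaussian $g\in E$, independent of the past, with $U^Tz\in T+\mathbb Rg$. If the component is zero, take a fresh Gaussian $g$. We reveal $g$, and we adjoin to $T$ all matrices whose rows lie in the row space of $g$.

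Start with the span of $e_1\xi^T$. In round $k$, treat the $b$ chosen elements as just described, and then adjoin $e_{k+1}\xi^T$ if $k<L$. After round $k$, $T$ is spanned by the matrices $e_l\xi^T$ with $l\le k+1$ and by all matrices with rows in $V$, where $V$ is the span of the rows of the Gaussians drawn so far. A tridiagonal $D$ maps each $U^Tz$ of this round into $T$. So the answers due to the algorithm are determined by what has been revealed.

Finally, treat $\hat z$ like the other chosen elements. Then the rows of $U^T\hat z$ with $l>n+1$ lie in $V$, which is spanned by $L(nb+1)$ independent Gaussian vectors. The squared projection of $\xi$ on $V$ has mean at most $L(nb+1)/N$. By Markov's inequality, it is at most $\frac13$ with the stated probability. This gives (4.4). □

*Proof of Theorem 2.* Since $W(s)>0$, we have $s<d$.

*Step 1: spectral data.* Let $s_i=8^{J-i}s$ for $i=1,\dots,J$, where $J$ is the largest integer for which $s_1<d$. Choose positive integers $\ell_1\le\dots\le\ell_J$ with

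$$\eta(s_i)<1/\ell_i,\qquad\ell_1+\dots+\ell_J>n. \tag{4.5}$$

To do so, take $\ell_i=\lceil1/\eta(s_i)\rceil-1\ge1/(2\eta(s_i))$ if $\eta(s_i)>0$, and take $\ell_i$ large otherwise. Then use (2.1) and $2\log8<5$.

By Lemma 1 with $\delta=s_i/\ell_i$, there are unit vectors $v_i$, with $s_iv_i\in K-K$, whose spectral measures $\nu_i$ satisfy

$$\int\min(\ell_i^2a,\ s_i^2a^2/\varepsilon^2)\,d\nu_i(a)<4.$$

Move the mass of $\nu_i$ upward to the nearest of the points $a_j=j/M$, $j=1,\dots,M$, and call the resulting masses $\nu_{ij}$. For large $M$ the inequality persists. Let $I_i$ be the set of $j$ for which the first entry gives the minimum. Then

$$\sum_{j\in I_i}a_j\nu_{ij}\le4/\ell_i^2,\qquad\sum_{j\notin I_i}a_j^2\nu_{ij}\le4\varepsilon^2/s_i^2, \tag{4.6}$$

and for every nondecreasing $f\ge0$,

$$\sum_j\nu_{ij}f(a_j)^2\ge\|f(A)v_i\|^2. \tag{4.7}$$

*Step 2: the chain.* Divide the positions $1,\dots,L$ into $J+1$ consecutive segments with lengths $\ell_1,\dots,\ell_J,\ell_J$. For $1\le i\le J$ and for $l$ in segment $k$, define

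$$\lambda_i(l)=2^{-1/\ell_{\min(i,k)}},\qquad y_i(l)=\sqrt{1-\lambda_i(l)^2}\,\prod_{l'<l}\lambda_i(l').$$

Put $y_0=0$. The squares $y_i(l)^2$ form a telescoping sum. The vectors $y_i$ and $y_{i-1}$ agree on the first $i-1$ segments, and beyond them each has norm at most $2^{1-i}$. Thus

$$\|y_i-y_{i-1}\|\le2^{2-i},\qquad\sum_{l\text{ in segment }J+1}y_J(l)^2=\tfrac34\,4^{-J}. \tag{4.8}$$

Since $\lambda_i(l)$ is nondecreasing in $l$,

$$y_i(l+1)/y_i(l)\le\lambda_i(l)\le2^{-1/\ell_i}\le1-1/(2\ell_i).$$

Let $R_i$ be the $L\times L$ matrix with these ratios on the subdiagonal and zeros elsewhere. Set $Z_i=2\ell_i(I-R_i)$. Then

$$\|z\|\le\|Z_iz\|\le4\ell_i\|z\|\quad\text{for all } z, \tag{4.9}$$

and both $Z_iy_i$ and $Z_i^TZ_iy_i$ are multiples of $e_1$.

*Step 3: the pair $(A',K')$.* A vector $X$ will have $J(M+1)$ components $x_i,w_{ij}\in E$. Define $A'$ by

$$(A'X,X)=\sum_{i=1}^J\Big[\sum_{j\in I_i}a_j\|w_{ij}+\sqrt{\nu_{ij}}\,Z_ix_i\|^2+\sum_{j\notin I_i}a_j\|w_{ij}\|^2\Big]. \tag{4.10}$$

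By (4.6) and (4.9), $0\le A'\le(1+64)I$.

Write $u_i=x_i-\frac12x_{i-1}$, with $x_0=0$. Let $K'$ consist of all $X$ such that

$$w_{ij}=0\ \ (j\in I_i),\qquad w_{ij}=\sqrt{\nu_{ij}}\,u_i\ \ (j\notin I_i),\qquad\sum_i\|u_i\|^2/s_i^2\le\tfrac1{64}. \tag{4.11}$$

To verify (4.2), let $X\in K'-K'=2K'$ have norm $r>0$. Since $\sum\|x_i\|^2\le4\sum\|u_i\|^2$, we have $r^2\le5\sum\|u_i\|^2$. Let $k$ be the number of indices with $s_i\ge r$. The terms $\|u_i\|^2$ with $i>k$ add up to at most $r^2/16$. Therefore $k\ge1$ and

$$\sum_{i\le k}\|u_i\|^2\ge r^2/9.$$

Put $\mu_i=\min(\|x_i\|,\|u_i\|)$, so that $\|x_i\|\le\mu_i+\frac12\|x_{i-1}\|$. Then

$$\sum_{i\le k}\|u_i\|^2\le\tfrac94\sum_{i\le k}\|x_i\|^2\le9\sum_{i\le k}\mu_i^2.$$

Apply Lemma 6 to the first part of each bracket in (4.10); the second part is diagonal. With (4.7) we obtain

$$\|f(A')X\|^2\ge\tfrac12\sum_{i\le k}\mu_i^2\|f(A)v_i\|^2\ge\frac{r^2}{162}\min_{i\le k}\|f(A)v_i\|^2.$$

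For $i\le k$, the vector $rv_i/13$ lies in $K-K$. Hence $\mathcal M'[f]\le13\,\mathcal M[f]$.

*Step 4: the solution and the data.* Define $X^0$ by

$$x_i=\frac{4^Js}{64}\,2^{-i}\,y_i\xi^T$$

and by the linear relations in (4.11). By (4.8), $\|u_i\|/s_i\le2^{i-J}/16$, so $X^0\in K'$.

Obtain $h$ from $A'X^0$ by replacing with zero the components $w_{ij}$ for $j\notin I_i$. By (4.6) and (4.11),

$$\|A'X^0-h\|\le\varepsilon/4.$$

By Step 2, every component of $h$ is a multiple of $e_1\xi^T$.

Now add to $A'$ a small positive multiple of $I$. The matrix becomes positive definite, (4.2) still holds, and the data error stays below $\varepsilon$.

*Step 5: the rotation.* Let $U$ act on every component, and replace $A',X^0,h$ by $UA'U^T,UX^0,Uh$. The set $K'$ is unchanged, and the new pair still belongs to $\mathcal C$.

The data are determined by $U(e_1\xi^T)$. The matrices $I$, $Z_i$, $Z_i^T$, and $Z_i^TZ_i$ are tridiagonal. So each product can be simulated by one round in Lemma 7, with $b=J(M+1)$. Apply that lemma to the component $x_J$ of the answer, with $N\ge300L(nb+1)$.

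By (4.5), the last segment lies beyond position $n+1$. By (4.8), with probability at least $0.99$ the error is at least

$$\sqrt{\frac23}\cdot\frac{\sqrt3}2\cdot\frac s{64}>\frac s{100}.$$

This probability is an average over $U$, so the same bound holds for at least one fixed $U$. □

Define $\operatorname{cost}(\rho)$ as the least $n$ for which some algorithm with at most $n$ products has error at most $\rho$, with probability at least $\frac12$, for every pair in $\mathcal C$ and every solution and data that satisfy (1.2) for that pair. If there is no such $n$, the cost is infinite.

**THEOREM 3.** *Let $0\le A\le I$, let $K$ be closed and convex with $0<d<\infty$, and let $\varepsilon>0$. Then for every $\rho>0$,*

$$\tfrac15\,W(100\rho)\le\operatorname{cost}(\rho)\le C\,W(\rho/6000).$$

*The upper bound is attained by the deterministic algorithm of §3.*

*Proof.* The lower bound is Theorem 2.

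For the upper bound, let $(A',K')\in\mathcal C$, and form $\Delta'$ from this pair. Suppose $\Delta'(r)<\delta$. Lemma 1 gives $\mathcal M'[f_\delta]\ge r/2$. By (4.2), $\mathcal M[f_\delta]>r/300$. By Lemma 1 again, $\Delta(r/300)\le\delta$. Hence

$$\Delta'(r)\ge\Delta(r/300).$$

Now divide $A'$, $h$, and $\varepsilon$ by 100. This divides $\Delta'$ by 10, so the scaled problem has an integral $W'$ with

$$W'(300s)\le3000\,W(s).$$

Put $s=\rho/6000$. If $1\le W(s)<\infty$, Theorem 1 gives an error at most $\rho$ with $CW(s)$ products. If $W(s)<1$, then $d<3s$. In that case (4.2), with $f=0$, shows that $K'$ has diameter less than $\rho$, and no product is needed. □

*Note 1.* A single operator that is known explicitly may be easier than its class. Theorem 2 says that no better guarantee can be deduced from a norm bound and the moduli (4.1), known within the factor in (4.2).

*Note 2.* The number $b$ in Lemma 7 is arbitrary. So Theorem 2 remains true if any fixed number of simultaneous products is counted as one.

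**5. Comparisons.** We now relate $W$ to the principles (1.4) and (1.5). Following Franklin, define

$$\mathcal N=\sup\{\|x\|:x\in K-K,\ (Ax,x)\le\varepsilon\|x\|\}. \tag{5.1}$$

Then $\mathcal N\ge\mathcal M>0$. By (3.3) with $v=0$, a solution of (1.5) has error at most $\mathcal N$. If $K$ is defined by a bound on $\|Bx\|$, where $B$ is positive definite, has a bounded inverse, and commutes with $A$, then Theorem 2 and formulas (2.4) and (2.8) of [6] give $\mathcal N\le2\mathcal M$.

**THEOREM 4.** *We have $W(s)=\infty$ for $s<\mathcal M$. Moreover, for $0<s<d$,*

$$W(s)\le(2\mathcal M/\varepsilon)\log(d/s)\qquad\text{if } s\ge2\mathcal M, \tag{5.2}$$

$$W(s)\le\sqrt{2\mathcal N/\varepsilon}\,\log(d/s)\qquad\text{if } s\ge4\mathcal N, \tag{5.3}$$

$$W(s)\ge\sqrt{\mathcal N/\varepsilon}\,\log(\mathcal N/s)\qquad\text{if } s<\mathcal N. \tag{5.4}$$

*Proof.* For $r<\mathcal M$ we may take $y=x$ in (1.6), so $\Delta(r)=0$.

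Let $x\in K-K$ have norm $r$, and let $\|Ay\|\le\varepsilon$. If $r\ge2\mathcal M$, scaling in (1.3) gives $\|Ax\|\ge\varepsilon r/\mathcal M$. Then

$$\|x-y\|_A\ge\|A(x-y)\|\ge\varepsilon r/(2\mathcal M).$$

If $r\ge4\mathcal N$, scaling in (5.1) gives $(Ax,x)\ge\varepsilon r^2/\mathcal N$. Then

$$\|x-y\|_A^2\ge(Ax,x)-2\varepsilon r\ge\varepsilon r^2/(2\mathcal N).$$

These inequalities prove (5.2) and (5.3).

Finally, use nearly extremal vectors from (5.1) in (1.6), with $y=0$. Since $\eta$ is nondecreasing, $\eta(r)\le\sqrt{\varepsilon/\mathcal N}$ for $r<\mathcal N$. This proves (5.4). □

By (5.2) and (5.3), the one algorithm of §3 has the guarantees of both principles.

Theorems 3 and 4 also show how far Franklin's saving extends. Let $\varepsilon\to0$. If $\mathcal N/\mathcal M$ stays bounded, an error of order $\mathcal M$ costs at most a multiple of $\sqrt{\mathcal M/\varepsilon}\,\log(2d/\mathcal M)$. If $\mathcal N/\mathcal M\to\infty$, the cost of any fixed multiple of $\mathcal M$ is eventually at least $\sqrt{\mathcal N/\varepsilon}$, for every algorithm for $\mathcal C$. Apart from the logarithm, then, the comparison $\mathcal N\le\text{const}\cdot\mathcal M$ is both necessary and sufficient for the square-root saving.

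*Note 3.* There is a corresponding lower bound for methods that make no use of positivity. Define $\widetilde\Delta$ and $\widetilde W$ by putting $\|A(x-y)\|$ in place of $\|x-y\|_A$ in (1.6). Admit all matrices $A'$, possibly rectangular, with $((A'^TA')^{1/2},K')\in\mathcal C$, and allow products with $A'$ and $A'^T$. Then the lower bound of Theorem 2 holds with $\widetilde W$ in place of $W$.

Only the following changes in the proof are needed. Use $\min(a/\delta,a/\varepsilon)$ for $f_\delta$, so that $a_j^2$ replaces $a_j$ in the first sum of (4.6). Let $A'X$ have the components $a_j(w_{ij}+\sqrt{\nu_{ij}}Z_ix_i)$ for $j\in I_i$ and $a_jw_{ij}$ for $j\notin I_i$. Apply Lemma 6 to $A'^TA'$ and to $f(\sqrt a)$. Omit the multiple of $I$ in Step 4.

If $A$ is an orthogonal projection, then $\widetilde W=W$. In that case the lower bound for positive-definite matrices is as large as the one for arbitrary matrices.

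**6. Deconvolution.** We finish with a problem for which neither (5.2) nor (5.4) gives the right exponent.

*Example.* A temperature $x(z)$ in the plane is to be recovered from its value one unit of time later. After a Fourier transformation, $A$ is multiplication by $e^{-|\omega|^2}$. As in [6, §4], we prescribe a bound at an earlier time: $\|Bx\|\le\frac12$, where $B$ is multiplication by $e^{|\omega|^2/4}$. Suppose we also know that $x$ is a sum of Gaussian multipoles,

$$x=\sum_{j\ge1}x_je_j,\qquad e_j(z)=c_j\,e^{-|z|^2/2}\operatorname{Re}(z_1+iz_2)^{j-1},\qquad\|e_j\|=1.$$

These two conditions define $K$. The span of the $e_j$ is not invariant under $A$.

Each $e_j$ is an eigenfunction of the Fourier transformation, and the $e_j$ are orthogonal with respect to every radial weight. Under the density $e_j(\omega)^2$, the variable $|\omega|^2$ is distributed like $T_j$, the sum of $j$ independent standard exponential variables. Thus

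$$(Ae_j,e_j)=2^{-j},\qquad\|Ae_j\|^2=3^{-j},\qquad K-K=\Big\{\sum x_je_j:\sum2^jx_j^2\le1\Big\}. \tag{6.1}$$

Let $\varepsilon=6^{-k/2}$, where $k$ is a large integer. Testing with $e_k$, and splitting the sums at $j=k$, we find

$$2^{-k/2}\le\mathcal M\le\sqrt2\cdot2^{-k/2}.$$

So $\mathcal M$ is of order $\varepsilon^{\log2/\log6}=\varepsilon^{0.386\ldots}$.

The principle (1.5) does not attain this order. For $x^0=0$ and $h=\varepsilon e_j$, its solution has norm $\min(2^j\varepsilon,\frac12\,2^{-j/2})$. For a suitable $j$ this is of order $\varepsilon^{1/3}$.

Fix $\Lambda\ge4$, and put $s=\Lambda2^{-k/2}$. We will prove that, as $k\to\infty$,

$$W(s)=\varepsilon^{-w+o(1)},\qquad w=\frac{\log3-\frac13}{\log6}=0.427\ldots. \tag{6.2}$$

For the upper bound let $\delta=\varepsilon e^{k/6}$. Then $f_\delta(a)=a/\varepsilon$ for $a\le e^{-k/3}$. Since $T_j$ increases stochastically with $j$, we have for $j\le k$ and large $k$

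$$\|f_\delta(A)e_j\|^2\ge\|f_\delta(A)e_k\|^2\ge\varepsilon^{-2}3^{-k}\Pr(T_k\ge k)\ge2^k/3.$$

If $x\in K-K$ and $\|x\|=s$, then $\sum_{j\le k}x_j^2\ge15\cdot2^{-k}$. So $\|f_\delta(A)x\|^2\ge5$, and Lemma 1 gives $\Delta(s)\ge\delta$. Hence

$$W(s)\le\Lambda\,(3e^{-1/3})^{k/2}\log(d/s).$$

For the lower bound, fix a number $c>\frac13$ and an integer $i$ with $2^{i/2}\ge2\Lambda$. Let $j=k-i$ and $x=2^{-j/2}e_j$. Let $y$ be the part of $x$ with frequencies $|\omega|^2\ge cj$. For large $k$ the law of large numbers gives

$$\|Ay\|^2=6^{-j}\Pr(T_j\ge3cj)\le\varepsilon^2.$$

Also

$$\|x-y\|_A^2\le e^{cj}\|Ax\|^2=e^{cj}6^{-j}.$$

Since $\|x\|\ge2s$, we have $\eta(2s)\le(e^c/3)^{j/2}$. By (2.1), $W(s)\ge(3e^{-c})^{j/2}\log2$. Letting $c$ decrease to $\frac13$ proves (6.2).

By Theorem 1, the algorithm reaches an error of order $\mathcal M$ with $\varepsilon^{-w+o(1)}$ products. By Theorem 3, this exponent cannot be lowered for the class of this problem.

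The same vector $x$, with $y=0$, shows that $\widetilde W(s)$ is at least a constant times $3^{k/2}$, which is of order $\mathcal M/\varepsilon$. The three exponents of $1/\varepsilon$ are therefore as follows.

| Count | Exponent |
|---|---|
| Least squares, $\mathcal M/\varepsilon$ | $0.613\ldots$ |
| Optimal count, $W(s)$ | $0.427\ldots$ |
| Square-root count, $\sqrt{\mathcal M/\varepsilon}$, not attainable for this class | $0.306\ldots$ |

#### REFERENCES

[1] B. ADCOCK, M. J. COLBROOK AND M. NEYRA-NESTERENKO, *Restarts subject to approximate sharpness: A parameter-free and optimal scheme for first-order methods*, arXiv:2301.02268, 2023.

[2] A. BECK AND M. TEBOULLE, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci., 2 (2009), pp. 183–202.

[3] S. CHEWI, J. DE DIOS PONT, J. LI, C. LU AND S. NARAYANAN, *Query lower bounds for log-concave sampling*, J. ACM, 71 (2024), article 29.

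[4] M. J. COLBROOK, *WARPd: A linearly convergent first-order method for inverse problems with approximate sharpness conditions*, arXiv:2110.12437, 2021.

[5] M. DEREZIŃSKI, E. N. EPPERLY AND R. A. MEYER, *The matrix-vector complexity of Ax = b*, Proc. 39th Conference on Learning Theory, 2026, pp. 1737–1770.

[6] J. N. FRANKLIN, *Minimum principles for ill-posed problems*, SIAM J. Math. Anal., 9 (1978), pp. 638–650.

[7] M. GRASMAIR AND F. HILDRUM, *Subgradient-based Lavrentiev regularisation of monotone ill-posed problems*, arXiv:2005.08917, 2020.

[8] M. HANKE, *Conjugate Gradient Type Methods for Ill-Posed Problems*, Longman, Harlow, 1995.

[9] D. KOVALEV, A. BEZNOSIKOV, E. BORODICH, A. GASNIKOV AND G. SCUTARI, *Optimal gradient sliding and its application to distributed optimization under similarity*, arXiv:2205.15136, 2022.

[10] G. LAN AND Y. OUYANG, *Accelerated gradient sliding for structured convex optimization*, arXiv:1609.04905, 2016.

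[11] G. LAN, Y. OUYANG AND Z. ZHANG, *Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization*, arXiv:2310.12139, 2023.

[12] K. MILLER, *Least squares methods for ill-posed problems with a prescribed bound*, SIAM J. Math. Anal., 1 (1970), pp. 52–74.

[13] R. D. C. MONTEIRO AND B. F. SVAITER, *An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods*, SIAM J. Optim., 23 (2013), pp. 1092–1125.

[14] A. S. NEMIROVSKY, *Information-based complexity of linear operator equations*, J. Complexity, 8 (1992), pp. 153–175.

[15] A. S. NEMIROVSKY AND YU. E. NESTEROV, *Optimal methods of smooth convex minimization*, USSR Comput. Math. Math. Phys., 25 (1985), pp. 21–30.

[16] A. S. NEMIROVSKY AND D. B. YUDIN, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[17] V. ROULET AND A. D'ASPREMONT, *Sharpness, restart, and acceleration*, SIAM J. Optim., 30 (2020), pp. 262–289.

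[18] E. SCHOCK, *Ritz-regularization versus least-square-regularization. Solution methods for integral equations of the first kind*, Z. Anal. Anwend., 4 (1985), pp. 277–284.

[19] O. SHAMIR, *A simple complexity lower bound for solving Ax = b*, arXiv:2609.10874, 2026.
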